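# A Short Proof That the $tF$ Procedure Is Valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, McCrary, Moreira and Porter propose comparing the IV $t$-ratio with a critical value that depends on the first-stage $F$. Their main result is that this test rejects a true null at most 5 percent of the time, whatever the instrument strength and the degree of endogeneity. They verify this by numerical integration over both parameters. I give an elementary proof that can be checked with a normal table. A comparison of a few lines shows that perfect endogeneity is the worst case for every nonincreasing critical value function. One-variable calculus handles that case, and a contraction argument constructs the critical value function. The rules based on 104.7 and 3.43 follow as well.

## 1 Introduction

Take an outcome $Y$, one endogenous regressor $X$ and one instrument $Z$, related by

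$$Y=\alpha+\beta X+u,\qquad \operatorname{Cov}(Z,u)=0. \tag{1}$$

Let $t$ be the usual $t$-ratio for the IV estimate of $\beta$, and let $F$ be the first-stage $F$ statistic. If the instrument may be weak, no constant critical value for $t$ controls size (Dufour 1997). Building on Stock and Yogo (2005), Lee, McCrary, Moreira and Porter (2020, henceforth LMMP) let the critical value depend on $F$. They calibrate it to give a 5 percent rejection rate under perfect endogeneity, and they hold it at $1.96^2$ once it has fallen that far. Their main theorem, Result 3, says that the resulting function $c$ satisfies $\Pr[t^2>c(F)]\le0.05$ at all values of the nuisance parameters.

A proof has to answer three questions: 1) Why is it enough to consider perfect endogeneity? 2) Why does holding $c$ constant for large $F$ not cause over-rejection? 3) Does the calibration define a function at all?

The first answer is the main simplification. After conditioning on one statistic, both $t^2$ and $F$ are no larger than they would be under perfect endogeneity *at a different instrument strength*. This removes every bivariate integral. The second question then needs one derivative and twelve values of the normal distribution function. The third reduces to an explicit fixed-point equation.

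Section 2 describes the procedure and the existing arguments for it. Section 3 states the results, Section 4 proves them, and Section 5 concludes. No result of LMMP is used in the proofs.

## 2 Inference for IV: The $tF$ Procedure and Existing Arguments

The setting is that of LMMP. The reduced-form and first-stage coefficients $(\hat\delta,\hat\pi)$ are jointly normal with mean $(\pi\beta,\pi)$ and known covariance. This is the limit under the asymptotics of Staiger and Stock (1997) when a consistent, possibly robust, variance estimator is used.

Let $s_1$ and $s_2$ be the standard deviations of $\hat\delta-\beta\hat\pi$ and $\hat\pi$, and let $\rho$ be their correlation. Put $x=(\hat\delta-\beta\hat\pi)/s_1$, the signed Anderson–Rubin statistic, and $f=\hat\pi/s_2$. Under the null, $(x,f)$ is bivariate normal with mean $(0,f_0)$, unit variances and correlation $\rho$. Also $F=f^2$ and $E[F]=1+f_0^2$. The estimation error is $d=s_1x/(s_2f)$, and the squared standard error is $(s_1^2-2d\rho s_1s_2+d^2s_2^2)/\hat\pi^2$. Hence

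$$t^2=\frac{x^2f^2}{f^2-2\rho xf+x^2}. \tag{2}$$

When $|\rho|=1$ and $f_0=0$, read $t^2=\infty$. An infinite critical value always means acceptance.

If $\rho=1$ and $f_0=m>0$, then $f=m+x$ and $|t|$ equals

$$\tau_m(f)=\frac{|f|\,|f-m|}{m}=\Big|x+\frac{x^2}{m}\Big|.$$

For a critical value function $c$, write $k(y)=\sqrt{c(y^2)}$ for $y\ge0$. The rejection probability at $\rho=1$ and strength $m$ is

$$p(m)=\Pr\big[\tau_m(m+x)>k(|m+x|)\big].$$

Let $z=\Phi^{-1}(0.975)\approx1.959964$, which LMMP abbreviate to 1.96, and let $z_1=\Phi^{-1}(0.95)\approx1.644854$.

**Definition.** A *$tF$ function* is a continuous, nonincreasing $c:[0,\infty)\to[z^2,\infty]$ such that, for some finite $\tilde F$:

- (i) $c(F)=\infty$ exactly when $F\le z^2$, and $c(F)=z^2$ exactly when $F\ge\tilde F$;
- (ii) $p(m)=0.05$ for $0<m\le\tilde m\equiv\tilde F/(\sqrt{\tilde F}+z)$.

This restates the construction in Section 4.3 of LMMP. Since $\tau_{\tilde m}(\sqrt{\tilde F})=z$, the strengths $m\le\tilde m$ are those that trace out the part of the calibrated curve that they keep.

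LMMP check the size of the test by numerically evaluating a double integral over the $(\rho,f_0)$ space. For the unadjusted $t$-test, Angrist and Kolesár (2024) likewise locate the worst case at $|\rho|=1$ by numerical integration. In connection with the published version of LMMP (Lee et al. 2022), Fefferman (2021) proved existence and uniqueness of the calibrated curve near $F=z^2$. He did so through an invariant curve theorem for degenerate planar maps, which is a special case of results of Baldomá et al. (2007). I know of no earlier analytic proof of the size bound over the whole parameter space.

Several ingredients below come from earlier work. Conditioning on $f-\rho x$ is the device of Moreira (2003). Lee et al. (2023) and Yap (2023, equation 3) write $t^2$ in terms of this statistic in order to build critical values that depend on $\rho$. What I add is the comparison across values of $\rho$. The curve on which (4) below holds with equality is the $\rho=1$ case of Yap's equation 6. Finding an invariant curve within a compact family of graphs is a classical idea, which Fefferman also uses.

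## 3 Valid $t$-based Inference: Theoretical Results

### 3.1 Perfect endogeneity is the worst case

**Result 1.** *For every nonincreasing $c:[0,\infty)\to[0,\infty]$, every $\rho\in[-1,1]$ and every $f_0$,*

$$\Pr[t^2>c(F)]\le\sup_{m>0}p(m).$$

**Remark.** LMMP compare different values of $\rho$ at a fixed $f_0$. Size control does not need that comparison, and allowing the strength to change is what makes the proof short.

### 3.2 Inference using a threshold for $F$

**Result 2.** *The supremum over $\rho$ and $f_0$ of $\Pr[t^2>\kappa^2,\ F>10]$ is $0.1131\ldots$ for $\kappa=z$, and is below $0.05$ for $\kappa=3.43$.*

These are Results 2a and 2c of LMMP, who round the first number to 0.113.

### 3.3 The $tF$ procedure

The next statement is the main theorem of LMMP.

**Result 3a.** *If $c$ is a $tF$ function, then $\Pr[t^2>c(F)]\le0.05$ for every $\rho\in[-1,1]$ and every $f_0$.*

**Result 3b.** *There is exactly one $tF$ function, and it has $104.67<\tilde F<104.68$.*

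The event $\{t^2>z^2,\ F\ge104.7\}$ is therefore contained in $\{t^2>c(F)\}$ and has probability at most 0.05. This is Result 2b of LMMP.

## 4 Derivations of Results

### 4.1 Reduction to $\rho=1$: Result 1

Suppose $\rho\ne0$, and put $M=(f-\rho x)/\rho$. This variable is jointly normal with $x$ and uncorrelated with it, so the two are independent. We have $f=\rho(M+x)$, and the denominator of (2) is $\rho^2M^2+(1-\rho^2)x^2$. Thus, when $M\neq0$,

$$t^2=\frac{\rho^2x^2(M+x)^2}{\rho^2M^2+(1-\rho^2)x^2}\le\frac{x^2(M+x)^2}{M^2},\qquad F\le(M+x)^2. \tag{3}$$

The two upper bounds are the values of $t^2$ and $F$ under $\rho=1$ and $f_0=M$. Since $c$ is nonincreasing, a rejection remains a rejection when both statistics are raised. By independence and the symmetry of $x$,

$$\Pr[t^2>c(F)\mid M]\le p(|M|).$$

Taking expectations proves the result, except in two boundary cases that follow from Fatou's lemma. If $\rho=0$, then $t^2\le x^2$, so the rejection probability is at most $\Pr[x^2>\inf c]\le\liminf_{m\to\infty}p(m)$. If $M=0$ with positive probability, then $|\rho|=1$ and $f_0=0$, and the rejection probability is $\Pr[c(x^2)<\infty]\le\liminf_{m\downarrow0}p(m)$. $\square$

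From here on, $\rho=1$ and $f=m+x$.

### 4.2 Threshold rules: Result 2

The following observation is also used for the $tF$ procedure.

**Lemma.** *Let $k$ be nonincreasing and equal to $\kappa$ on $(\bar y,\infty)$, and put $m^*=\bar y^2/(\bar y+\kappa)$. If $m\ge m^*$ and no $f\in[0,m]$ is rejected at strength $m$, then $p(m)\le p(m^*)$.*

*Proof.* It suffices to show that any $x$ rejected at $m$ is rejected at $m^*$. If $x>0$, then $x+x^2/m^*\ge x+x^2/m>\kappa=\tau_{m^*}(\bar y)$. This forces $m^*+x>\bar y$, where the critical value is $\kappa$. If $x<-m$, lowering $m$ raises both $|f|=|x|-m$ and $|t|=x^2/m-|x|$. $\square$

For Result 2, take $\bar y=\sqrt{10}$ and $k=\infty$ on $[0,\bar y]$. At $m^*$ every $|f|>\bar y$ is rejected, so

$$p(m^*)=\Phi(m^*-\bar y)+\Phi(-m^*-\bar y).$$

This is approximately $0.11314$ for $\kappa=z$ and $0.04995$ for $\kappa=3.43$.

For $m\le m^*$ we have $p(m)\le\Pr[|m+x|>\bar y]\le p(m^*)$. For $m^*\le m\le4\kappa$ the Lemma applies, because $\tau_m\le m/4$ on $[0,m]$. For $m>4\kappa$, every $x\in[-\kappa,0.8\kappa]$ has $|t|\le\kappa$. Then $p(m)\le\Phi(-\kappa)+\Phi(-0.8\kappa)$, which is below $0.09$ and $0.004$ in the two cases. So $p(m^*)$ is the maximum, and Result 1 completes the proof. $\square$

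### 4.3 The $tF$ procedure: Result 3a

By Result 1 and condition (ii), it remains to show that $p(m)\le0.05$ for $m>\tilde m$.

**A lower bound on the critical value.** Let $z<y\le\sqrt{\tilde F}$ and $m=y^2/(y+k(y))$. Then $m\le\tilde m$ and $\tau_m(y)=k(y)$, so every $f>y$ is rejected at strength $m$. Condition (ii) forces $y-m\ge z_1$, which is the same as

$$\frac1{k(y)}+\frac1y\le\frac1{z_1}. \tag{4}$$

The left side is decreasing beyond $\sqrt{\tilde F}$, so (4) holds for all $y>z$.

Now take any $m$, and let $x=-b$ with $0<b<m$. Then $1/|t|=1/b+1/f$, where $f=m-b$. Rejection requires $f>z$ and $1/|t|<1/k(f)$, so by (4) it requires

$$\frac1b+\frac2{m-b}<\frac1{z_1}. \tag{5}$$

**The range $\tilde m<m\le9.5$.** By the Cauchy–Schwarz inequality, the left side of (5) is at least $(1+\sqrt2)^2/m$. Since $(1+\sqrt2)^2z_1>9.5$,

$$\text{no } f\in[0,m] \text{ is rejected when } m\le9.5. \tag{6}$$

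The Lemma gives $p(m)\le p(\tilde m)=0.05$.

**The range $9.5\le m\le12$.** Here the left side of (5) is decreasing in $m$, and it is decreasing in $b$ for $b\le3$. So for $m\in[m_1,m_2]$ and $B\le3$, all of $-B\le x\le A$ is accepted provided that

$$A+\frac{A^2}{m_1}\le z\qquad\text{and}\qquad\frac1B+\frac2{m_2-B}\ge\frac1{z_1}\approx0.60796.$$

In that case $p(m)\le\Phi(-A)+\Phi(-B)$. Five intervals cover the range.

| $[m_1,m_2]$ | $A$ | $B$ | $A+\frac{A^2}{m_1}$ | $\frac1B+\frac2{m_2-B}$ | $\Phi(-A)+\Phi(-B)$ |
|---|---|---|---|---|---|
| [9.5, 10.25] | 1.66 | 3.00 | 1.9501 | 0.6092 | 0.04981 |
| [10.25, 11] | 1.68 | 2.72 | 1.9554 | 0.6092 | 0.04974 |
| [11, 11.4] | 1.69 | 2.63 | 1.9496 | 0.6083 | 0.04978 |
| [11.4, 11.75] | 1.70 | 2.56 | 1.9535 | 0.6083 | 0.04980 |
| [11.75, 12] | 1.71 | 2.50 | 1.9589 | 0.6105 | 0.04984 |

**The range $m\ge12$.** Put $\varepsilon=1/m$. Let $a$ and $b$ be the smallest positive solutions of

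$$a+\varepsilon a^2=z=b-\varepsilon b^2. \tag{7}$$

For $-b\le x\le a$ we have $|t|\le z$, so $p(m)\le R(\varepsilon)\equiv\Phi(-a)+\Phi(-b)$. Clearly $R(0)=0.05$. At $\varepsilon=1/12$ we have $a>1.71489$ and $b>2.46723$, so

$$R(1/12)<0.043184+0.006809<0.05.$$

It is thus enough to show that $R'$ can change sign on $(0,1/12)$ only from negative to positive, since $R$ is then largest at an endpoint. With $\varphi$ the standard normal density,

$$R'(\varepsilon)=\frac{a^2\varphi(a)}{1+2\varepsilon a}-\frac{b^2\varphi(b)}{1-2\varepsilon b}.$$

Put $\sigma=(b^2-a^2)/(2ab)$ and $w=(a^2+b^2)/(2ab)=\sqrt{1+\sigma^2}$. As $\varepsilon$ rises from $0$ to $1/12$, $a$ falls and $b$ rises, so $\sigma$ rises from $0$ to about $0.372$. Solving (7) gives $\varepsilon=(b-a)/(a^2+b^2)$ and $z=(a+b)/(2w)$. It follows that

$$\frac{1+2\varepsilon a}{1-2\varepsilon b}=\frac{1+\sigma}{1-\sigma},\qquad ab=\frac{2z^2w^2}{1+w},\qquad \log\frac ba=\operatorname{arsinh}\sigma.$$

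The logarithm of the ratio of the two terms in $R'$ is therefore

$$2\sigma\left[\frac{z^2w^2}{1+w}-\frac{\operatorname{arsinh}\sigma}{\sigma}-\frac{\operatorname{artanh}\sigma}{\sigma}\right].$$

Regard the three fractions as functions of $\sigma^2\le1/4$. The first has derivative $z^2(w+2)/(2(1+w)^2)>1$. The second is decreasing, because $\operatorname{arsinh}$ is concave on $[0,\infty)$. The third has derivative

$$\sum_{n\ge1}\frac{n\,\sigma^{2n-2}}{2n+1}\le\frac1{2(1-\sigma^2)}\le\frac23.$$

So the bracket is increasing, as required. $\square$

### 4.4 Construction of $c(F)$: Result 3b

For $b\ge z$, define $\psi(b)\in(z_1,z]$ by $\Phi(-\psi(b))+\Phi(-b)=0.05$. Put $r=-\psi'=\varphi(b)/\varphi(\psi)$. Then $r(z)=1$, $r<1$ for $b>z$, and $r'=-r(b+\psi r)$. In particular $b+\psi$ is increasing, and $(1/r)'=b/r+\psi>2z$ for $b>z$. Hence

$$r(z+h)<\frac1{1+2zh}\qquad(h>0). \tag{8}$$

**The fixed-point equation.** Take any $tF$ function, and let $0<m\le\bar m\equiv\min(\tilde m,9)$. By (6) and the monotonicity of $k$, the accepted values of $f$ form an interval $[-L(m),U(m)]$ with $L(m)>z$. Its endpoints are the unique solutions of $\tau_m(f)=k(|f|)$ in $f<0$ and in $f>m$. Condition (ii) says that $U=U_L$, where

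$$U_L(m)=m+\psi(m+L(m)).$$

Next put $\mu(m,y)=my/(y+2m)$. This is smaller than both $m$ and $y$, and

$$\tau_m(-y)=y^2/m+y=\tau_{\mu(m,y)}(y). \tag{9}$$

So $y=L(m)$ is the upper endpoint at strength $\mu(m,y)$. Setting $L(0)=z$, we obtain $L=TL$ on $[0,\bar m]$, where

$$(TL)(m)=U_L\big(\mu(m,L(m))\big).$$

Note that $TL\le z+m$ whenever $L\ge z$. With $\nu=m/(y+2m)<1/2$, the partial derivatives of $\mu$ are $\mu_m=(1-2\nu)^2$ and $\mu_y=2\nu^2$. Their sum is at most 1.

**An invariant class.** Let $\mathcal L$ be the set of Lipschitz functions on $[0,9]$ with $L(0)=z$ and $0\le L'(m)\le\min(1,2zm)$ almost everywhere. By the Arzelà–Ascoli theorem, it is compact in the supremum norm.

Let $L\in\mathcal L$, and evaluate $r$ and $\psi$ at $b=m+L(m)=z+h$, where $m\le h\le2m$. By (8), $r(1+L')<1$ almost everywhere. Hence $U_L'=1-r(1+L')$ lies in $(0,1-r]$. For $m\le1/(2z)$ we also have

$$\frac{d}{dm}(1-r)=r(1+L')(b+\psi r)\le z+h+\frac z{1+2zh}\le2z,$$

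where the last step uses $1+2zh\le3<2z^2$. Thus $1-r\le\min(1,2zm)$ for all $m$. So $U_L$ is strictly increasing and belongs to $\mathcal L$. The map $m\mapsto\mu(m,L(m))$ is nondecreasing, 1-Lipschitz and at most $m$. Therefore $TL\in\mathcal L$.

**Contraction.** Let $L\in\mathcal L$. Let $\hat L\ge z$ be any bounded function on an interval $[0,\bar m]\subseteq[0,9]$ with $T\hat L\ge z$. Suppose that $\Delta=\|L-\hat L\|>0$, where norms are suprema over that interval.

Fix $m$, and put $\nu_0=m/(z+2m)$. The points $\mu=\mu(m,L(m))$ and $\hat\mu=\mu(m,\hat L(m))$ differ by at most $2\nu_0^2\Delta$, and $\hat\mu\ge z\nu_0$. Since $U_L$ is 1-Lipschitz, (8) gives

$$\begin{aligned}|TL(m)-T\hat L(m)|&\le|U_L(\mu)-U_L(\hat\mu)|+|U_L(\hat\mu)-U_{\hat L}(\hat\mu)|\\&\le\Big(2\nu_0^2+\frac1{1+2z^2\nu_0}\Big)\Delta\le\Big(1-\frac{\nu_0}2\Big)\Delta.\end{aligned}$$

The last step uses $2\nu_0^2\le\nu_0$ and $1/(1+7\nu_0)\le1-3\nu_0/2$, both valid for $\nu_0\le1/2$. The difference is also at most $m$, because both values lie in $[z,z+m]$. Using this bound for $m\le\Delta/2$ and the previous one otherwise yields

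$$\|TL-T\hat L\|<\|L-\hat L\|. \tag{10}$$

Following Edelstein (1962), choose $L\in\mathcal L$ to minimize $\|L-TL\|$. If the minimum were positive, (10) would show that $TL$ does better. So $L=TL$. By (10) again, every solution $\hat L\ge z$ of $\hat L=T\hat L$ on an interval $[0,\bar m]$ agrees with $L$ there.

**Recovering $c$.** For this $L$, write $U=U_L$ and $a=a(m)=\psi(m+L(m))$. Define $\tilde k$ on $(z,U(9)]$ by

$$\tilde k(U(m))=\tau_m(U(m))=a+a^2/m.$$

Because $U$ increases and $a$ decreases, $\tilde k$ is continuous and strictly decreasing from $+\infty$. At $m=9$ we have $a<1.65$, so $a+a^2/9<z$. Hence $\tilde k(U(\tilde m))=z$ for exactly one $\tilde m<9$. Put $\tilde F=U(\tilde m)^2$. Let $k$ equal $\infty$ on $[0,z]$, $\tilde k$ on $(z,U(\tilde m)]$, and $z$ thereafter.

This $k$ satisfies (i), and $\tilde m=\tilde F/(\sqrt{\tilde F}+z)$. It satisfies (4), because $1/\tilde k(y)+1/y=1/a$ at $y=U(m)$, and so it satisfies (6). For $m\le\tilde m$, the equation $L=TL$ and (9) give $k(L(m))=\tau_m(-L(m))$. The acceptance region is thus $[-L(m),U(m)]$, which has probability $0.95$ by the definition of $\psi$. This proves (ii).

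Any other $tF$ function has the same endpoints $L$ and $U$ on its own interval $[0,\bar m]$, so its $k$ agrees with $\tilde k$ up to $U(\bar m)$. Since $\tilde k(U(9))<z$, we must have $\bar m<9$. That function therefore reaches $z$ at $U(\bar m)$, which forces $\bar m=\tilde m$. This proves uniqueness.

Finally, at $m=\tilde m$ we have $\tilde m=a^2/(z-a)>z_1^2/(z-z_1)>8$. Hence $z_1<a<\psi(z+8)<z_1+10^{-10}$, and

$$\tilde F=(\tilde m+a)^2=\Big(\frac{az}{z-a}\Big)^2\approx104.671.\qquad\square$$

## 5 Conclusion and Extensions

The validity of the $tF$ procedure rests on inequality (3). Once that inequality has removed $\rho$, the remaining work concerns one normal variable. The argument also shows slightly more than LMMP claim: the test has level 5 percent conditionally on $f-\rho x$.

Result 1 does not depend on the significance level. The size of any nonincreasing rule, including a rounded or interpolated table of critical values, can therefore be found from the case $\rho=1$ alone. The constants in Section 4.3 are specific to the 5 percent level. Because the comparison changes both $\rho$ and the instrument strength, it does not address LMMP's separate Results 1a–1c, which concern the unadjusted $t$-test under restrictions on those parameters.
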